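# Short Proofs of a Corrected Convergence Theorem for the Q Method in Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Key words:** Second order cone programming, Q method, Interior point methods, Global convergence

## Abstract

Alizadeh and Xia announced a local and a global convergence result for their Q method. We give short, self-contained proofs of both, in corrected form, for a constraint matrix of full row rank.

At a nondegenerate, strictly complementary optimum, the Jacobian is nonsingular exactly when the optimum determines its Jordan frames. Convergence is then locally quadratic if centering and damping are phased out with the residual.

If the primal and dual problems are feasible, then from almost every centered start, sufficiently small common step lengths with divergent sum reach any prescribed accuracy. From an arbitrary interior start, the same holds as long as the iterates and directions obey a prescribed bound. Two examples show that the unrestricted statements are false.

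## 1 Introduction

We consider a second order cone program and its dual,

$$
\min\{c^Tx:\ Ax=b,\ x\in\mathcal K\},\qquad
\max\{b^Ty:\ A^Ty+z=c,\ z\in\mathcal K\}. \tag{1}
$$

A vector $x\in\mathbb R^N$ has $n$ blocks $x_i=(x_{i0},\bar x_i)\in\mathbb R\times\mathbb R^{n_i}$, with $n_i\ge1$. The self-dual cone $\mathcal K$ is given by $x_{i0}\ge\|\bar x_i\|$ for all $i$. Throughout, $A\in\mathbb R^{m\times N}$ has full row rank.

The theory of (1), including nondegeneracy, is developed in [1, 3]. The Q method for semidefinite programming is due to Alizadeh, Haeberly and Overton [2]. In [4], Alizadeh and Xia adapt it to (1), and longer treatments are given in [11, 5]. Theorem 1 of [4], stated there without proof, makes two assertions:

1. The Jacobian is nonsingular at a nondegenerate, strictly complementary optimum, so the order of convergence is two.
2. Sufficiently small steps give global convergence.

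Their global analysis adapts that of Kojima, Megiddo and Mizuno [9]. A publicly posted report [6] on a preprint of [5] objects that boundedness of the search directions is assumed there. We have not consulted the full journal texts and make no claim about how they treat this point.

Read literally, both assertions are too strong, so the theorem proved here differs from the announced one. The first needs a regularity condition. One appears already in the preprint of [5], and we give the necessary and sufficient one. The second, read as a statement about all sufficiently small steps, fails from some starting points. We prove it from every interior start when the iterates and directions obey a prescribed bound. For feasible problems we then *prove* such a bound from almost every centered start. Since the method does not need a feasible start, a centered one can always be drawn at random.

The proof is short because one orthogonality identity gives nonsingularity both at the optimum and along the way. One contraction inequality then replaces the neighborhood and step length analysis of [9]. No result of [4, 5, 11] is used.

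Several ingredients are borrowed. The orthogonality argument is standard in interior point theory; see [1, 2, 3] for related nonsingularity results. The inequality in Proposition 3 is of the kind used in [9], and the estimate of the step to the boundary is as in [8]. Proposition 4 combines the idea of probability-one homotopies [7] with the observation of [10] that eigenvalue collisions have codimension at least two.

## 2 Algebraic and geometric preliminaries

### 2.1 Algebraic notions

The Q method keeps $x_i$ and $z_i$ in a common Jordan frame $\frac12(1,\pm u_i)$, where $u_i\in\mathbb R^{n_i}$ is a unit vector. Write their eigenvalues as

$$
(\lambda_{i1},\lambda_{i2})=(p_i+a_i,\ p_i-a_i),\qquad
(\omega_{i1},\omega_{i2})=(q_i-d_i,\ q_i+d_i).
$$

Then

$$
x_i=(p_i,\ a_iu_i),\qquad z_i=(q_i,\ -d_iu_i),\qquad \lambda^T\omega=2x^Tz .
$$

The index $j$ will run over the $2n$ entries of $\lambda$ and $\omega$. We put $\Lambda=\operatorname{Diag}(\lambda)$, $\Omega=\operatorname{Diag}(\omega)$ and $\mu=\lambda^T\omega/2n$.

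A *point* is a tuple $w=(\lambda,\omega,y,u)$. A *tangent vector* at $w$ is a tuple $\Delta w=(\Delta\lambda,\Delta\omega,\Delta y,\Delta u)$ with $\Delta u_i\perp u_i$. In particular, $\Delta u_i=0$ when $n_i=1$. A tangent vector induces the variations

$$
\Delta x_i=(\Delta p_i,\ \Delta a_i\,u_i+a_i\Delta u_i),\qquad
\Delta z_i=(\Delta q_i,\ -\Delta d_i\,u_i-d_i\Delta u_i). \tag{2}
$$

Taking their inner product gives the basic identity

$$
\Delta x^T\Delta z=\tfrac12\,\Delta\lambda^T\Delta\omega-\sum_i a_id_i\|\Delta u_i\|^2 . \tag{3}
$$

A point is *interior* if $\lambda,\omega>0$. It is *centered* if, in addition, $\lambda_j\omega_j=\mu$ for all $j$. At a centered point,

$$
d_i=\frac{\mu\,a_i}{\lambda_{i1}\lambda_{i2}},\qquad
z=\mu x^{-1},\qquad\text{where }\ x_i^{-1}=\frac{(x_{i0},-\bar x_i)}{x_{i0}^2-\|\bar x_i\|^2}. \tag{4}
$$

### 2.2 Geometric notions

For $x\in\mathcal K$, let $\mathcal T_x$ be the product of the following subspaces, one for each block:

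- the whole space, if $x_i$ is interior to its cone;
- $\{0\}$, if $x_i=0$;
- the hyperplane orthogonal to $(x_{i0},-\bar x_i)$, otherwise.

An *optimum* is a feasible triple $(x,y,z)$ with $x^Tz=0$. As in [1, 3], it is *strictly complementary* if $x+z\in\operatorname{int}\mathcal K$. It is *primal and dual nondegenerate* if

$$
\mathcal T_x+\ker A=\mathbb R^N,\qquad \mathcal T_z+\operatorname{range}A^T=\mathbb R^N. \tag{5}
$$

At an optimum, either one of $x_i,z_i$ is zero or $\bar z_i$ is a negative multiple of $\bar x_i$. So every optimum is represented by a point with $\lambda,\omega\ge0$ and $\Lambda\omega=0$. Strict complementarity then means $\lambda+\omega>0$.

## 3 The Q method

### 3.1 The iteration

Define the polynomial map

$$
F(w)=(Ax-b,\ \ A^Ty+z-c,\ \ \Lambda\omega).
$$

The *Jacobian* $J(w)$ is the restriction of $F'(w)$ to tangent vectors. It is square, of order $m+N+2n$. Let $\Pi$ be the projection that replaces the first $m+N$ entries of a vector by zero and each of the last $2n$ entries by their mean.

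Given $\sigma\in[0,1)$, an iteration solves

$$
J(w)\Delta w=(\sigma\Pi-I)F(w). \tag{6}
$$

With step sizes $\alpha,\beta,\gamma$, it then sets

$$
\begin{gathered}
\lambda^+=\lambda+\alpha\Delta\lambda,\qquad (\omega^+,y^+)=(\omega,y)+\beta(\Delta\omega,\Delta y),\\
u_i^+=\frac{(4-\gamma^2\|\Delta u_i\|^2)\,u_i+4\gamma\Delta u_i}{4+\gamma^2\|\Delta u_i\|^2}
=u_i+\gamma\Delta u_i+O(\gamma^2\|\Delta u_i\|^2).
\end{gathered} \tag{7}
$$

The method stops when $\|Ax-b\|\le\epsilon_p$, $\|A^Ty+z-c\|\le\epsilon_d$ and $\lambda^T\omega\le\epsilon_c$, for given positive tolerances.

This is the iteration of [4]. That paper stores orthogonal matrices $Q_i=\operatorname{Diag}(1,[\,u_i\ \ U_i\,])$ and solves for vectors $s_i$. The isometric substitution $\Delta u_i=-U_is_i$ turns its Newton system into (6) and its Cayley update into (7).

We consider two step rules.

* The *standard steps* of [4] are $\alpha=\min(1,\tau\hat\alpha)$, $\beta=\min(1,\tau\hat\beta)$ and $\gamma=\sqrt{\alpha\beta}$. Here $0<\tau<1$, and $\hat\alpha,\hat\beta\le\infty$ are the largest steps that keep $\lambda,\omega\ge0$.
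* A run has *step bound $h$* if $\alpha=\beta=\gamma=h_k$ at iteration $k$, where $(h_k)$ is any sequence in $(0,h]$ with $\sum h_k=\infty$. Constant steps are an example.

### 3.2 The Jacobian

**PROPOSITION 1** *Suppose that $\lambda,\omega\ge0$, that $\lambda+\omega>0$, and that $a_id_i\ge0$ for all $i$. If $J(w)\Delta w=0$, then*

$$
\Omega\Delta\lambda=\Lambda\Delta\omega=0,\qquad a_id_i\,\Delta u_i=0\quad\text{for all } i .
$$

*In particular, $J$ is nonsingular at every centered point that has $\bar x_i\neq0$ whenever $n_i\ge2$.*

**Proof:** We have $A\Delta x=0$ and $\Delta z=-A^T\Delta y$, so the left side of (3) is zero. The equation $\omega_j\Delta\lambda_j+\lambda_j\Delta\omega_j=0$ has nonnegative coefficients, not both zero. Hence $\Delta\lambda_j\Delta\omega_j\le0$.

Thus every term on the right of (3) is nonpositive, and so every term vanishes. One of $\Delta\lambda_j,\Delta\omega_j$ is therefore zero, and the same equation gives $\omega_j\Delta\lambda_j=\lambda_j\Delta\omega_j=0$.

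At a centered point of the stated kind, (4) gives $a_id_i\ge0$, strictly when $n_i\ge2$. So $\Delta\lambda$, $\Delta\omega$ and $\Delta u$ vanish. Then $A^T\Delta y=0$, whence $\Delta y=0$. ■

### 3.3 Small steps

Fix $\sigma$ and an interior start $w^0$, and put $F^0=F(w^0)$. Since $\Pi^2=\Pi$, the solution of $f'=(\sigma\Pi-I)f$ with $f(0)=F^0$ is

$$
f(t)=e^{-t}F^0+\bigl(e^{-(1-\sigma)t}-e^{-t}\bigr)\Pi F^0 . \tag{8}
$$

The projection $\Pi$ does not increase the $1$-norm, so $\|f(t)\|_1\le e^{-(1-\sigma)t}\|F^0\|_1$. Also, the last $2n$ entries of $f(t)$ are at least $e^{-t}\lambda^0_j\omega^0_j$.

Let $\epsilon$ be the smallest tolerance, and choose $t_*>0$ with $e^{-(1-\sigma)t_*}\|F^0\|_1\le\epsilon/2$. For $\eta\ge0$, define the closed set

$$
\mathcal N_\eta=\{w:\ \lambda,\omega\ge0,\ \ \|F(w)-f(t)\|_1\le\eta\ \text{ for some }t\in[0,t_*]\}.
$$

**PROPOSITION 2** *Let $R>0$ and*

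$$
0<\eta<\min\Bigl\{\epsilon/2,\ \ e^{-t_*-1}\min_j\lambda_j^0\omega_j^0\Bigr\}. \tag{9}
$$

*There is an $h\in(0,1]$ with the following property. Suppose that $w$ is interior, that $\Delta w$ solves (6), that $\|w\|,\|\Delta w\|\le R$, and that $\|F(w)-f(t)\|_1\le\eta$ for some $t\in[0,t_*]$. Then a step with $\alpha=\beta=\gamma\in[0,h]$ gives an interior point $w^+$ with $\|F(w^+)-f(t+\alpha)\|_1\le\eta$.*

**Proof:** Put $M=(1-\alpha)I+\alpha\sigma\Pi$, where $0\le\alpha\le1$. By (6), (7) and Taylor's formula,

$$
F(w^+)=MF(w)+O(\alpha^2),\qquad f(t+\alpha)=Mf(t)+O(\alpha^2).
$$

The constants depend only on the data, $w^0$ and $R$. Subtracting, we get for some such constant $C>0$

$$
\|F(w^+)-f(t+\alpha)\|_1\le\bigl(1-(1-\sigma)\alpha\bigr)\eta+C\alpha^2 .
$$

This is at most $\eta$ when $\alpha\le h:=\min\{1,(1-\sigma)\eta/C\}$. By (9), each product $\lambda_j^+\omega_j^+$ is then positive for all $\alpha\in[0,h]$. So no eigenvalue passes through zero. ■

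The next two propositions supply the bound $R$.

**PROPOSITION 3** *If both problems in (1) are feasible, then $\mathcal N_\eta$ is compact for all small $\eta$.*

**Proof:** Let $(\tilde x,\tilde y,\tilde z)$ be feasible. Take $w\in\mathcal N_\eta$ with its parameter $t$, and put $\rho=e^{-t}\in[e^{-t_*},1]$. By (8), the primal and dual residuals of $w$ are $\rho$ times those of $w^0$, up to $O(\eta)$. Since $A$ has full row rank, there are vectors

$$
\hat x=\rho x^0+(1-\rho)\tilde x+O(\eta),\qquad \hat z=\rho z^0+(1-\rho)\tilde z+O(\eta)
$$

with $x-\hat x\in\ker A$ and $z-\hat z\in\operatorname{range}A^T$. These two differences are orthogonal, so

$$
\hat z^Tx+\hat x^Tz=x^Tz+\hat x^T\hat z .
$$

For small $\eta$, both $\hat x$ and $\hat z$ lie in a fixed compact subset of $\operatorname{int}\mathcal K$. By self-duality, the left side is at least a fixed positive multiple of $\|x\|+\|z\|$. The right side is bounded, because $2x^Tz\le\|F(w)\|_1\le\|F^0\|_1+\eta$. So $x,z,\lambda,\omega$ are bounded. The dual residual then bounds $A^Ty$, and hence $y$. ■

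**PROPOSITION 4** *Fix $\mu_0>0$. For almost every $(x^0,y^0)\in\operatorname{int}\mathcal K\times\mathbb R^m$, the centered start with $z^0=\mu_0(x^0)^{-1}$ has $J$ nonsingular throughout $\mathcal N_0$, for every $t_*$.*

**Proof:** On the open set $\operatorname{int}\mathcal K\times\mathbb R^m\times(0,\infty)\subset\mathbb R^{N+m+1}$, define the smooth map

$$
\Phi(x,y,\mu)=\mu^{-1/(1-\sigma)}\bigl(Ax-b,\ \ A^Ty+\mu x^{-1}-c\bigr)\in\mathbb R^{N+m}.
$$

Let $\Sigma$ be the part of its domain where $\bar x_i=0$ for some $i$ with $n_i\ge2$. This is a finite union of manifolds of dimension at most $N+m-1$. Hence $\Phi(\Sigma)$ has measure zero.

By (8), every $w\in\mathcal N_0$ is centered, with $\mu=e^{-(1-\sigma)t}\mu_0$ and with residuals $e^{-t}$ times the initial ones. Therefore $\Phi(x,y,\mu)=\Phi(x^0,y^0,\mu_0)$. If $J(w)$ is singular, Proposition 1 gives $(x,y,\mu)\in\Sigma$, and so

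$$
\Phi(x^0,y^0,\mu_0)\in\Phi(\Sigma). \tag{10}
$$

It remains to see that (10) holds only on a null set. The pairs $(x,y)$ with all $\bar x_i\ne0$ form an open set of full measure. On it, the choice $u_i=\bar x_i/\|\bar x_i\|$ makes the centered point with $\mu=\mu_0$ a smooth function of $(x,y)$. A kernel vector of the derivative of $\Phi(\cdot,\cdot,\mu_0)$ thus lifts to a kernel vector of $J$, which is zero by Proposition 1. So $\Phi(\cdot,\cdot,\mu_0)$ is a local diffeomorphism there, and its preimage of a null set is null. ■

### 3.4 Convergence

**THEOREM 1** *Let $A$ have full row rank.*

*1. Let $w^\ast$ represent a primal and dual nondegenerate, strictly complementary optimum. Then $J(w^\ast)$ is nonsingular if and only if*

$$
\bar x_i^\ast\ne0\ \text{ or }\ \bar z_i^\ast\ne0\qquad\text{for each } i \text{ with } n_i\ge2. \tag{11}
$$

*Suppose (11) holds. Use the standard steps with $\sigma_k$ and $1-\tau_k$ both $O(\|F(w^k)\|)$, and omit the stopping test. Then the iterates converge Q-quadratically to $w^\ast$ from every interior start close enough to it.*

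*2. Fix $\sigma\in[0,1)$ and positive tolerances.*

*(a) For every interior start and every $R>0$, there is an $h>0$ such that each run with step bound $h$ stays interior and passes the stopping test in finitely many steps, unless it first meets an iterate where $\|w\|>R$ or where (6) fails to deliver a direction of norm at most $R$.*

*(b) Suppose both problems in (1) are feasible, and let $\mu_0>0$. For almost every $(x^0,y^0)\in\operatorname{int}\mathcal K\times\mathbb R^m$, the centered start with $z^0=\mu_0(x^0)^{-1}$ admits an $h>0$ such that each run with step bound $h$ stays interior, has nonsingular Newton systems, and passes the stopping test in finitely many steps. The exceptional null set does not depend on the tolerances.*

**Proof:** *Nonsingularity.* At $w^\ast$, exactly one of $\lambda_j,\omega_j$ is positive for each $j$. Hence $a_id_i=0$ if $x_i=0$ or $z_i=0$, and $a_id_i>0$ otherwise. So Proposition 1 applies to any $\Delta w$ in the kernel of $J(w^\ast)$.

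We check block by block that $\Delta z\perp\mathcal T_x$.

* If $x_i=0$, there is nothing to check.
* If $x_i$ is interior, then $\Delta\omega_i=0$ and $d_i=0$. So $\Delta z_i=0$.
* Otherwise $\Delta u_i=0$, and $\Delta\omega_j=0$ at the index of this block where $\lambda_j>0$. So $\Delta z_i$ is a multiple of the other frame vector, that is, of $(x_{i0},-\bar x_i)$.

Also $\Delta z=-A^T\Delta y\perp\ker A$. By (5), $\Delta z=0$, and hence $\Delta y=0$. Exchanging the roles of $x$ and $z$ gives $\Delta x=0$.

By (2), the kernel therefore consists exactly of the tangent vectors with

$$
\Delta\lambda=\Delta\omega=0,\qquad \Delta y=0,\qquad a_i\Delta u_i=d_i\Delta u_i=0\quad\text{for all } i .
$$

It is trivial if and only if (11) holds.

*Order two.* Let $w$ be interior, with $\delta=\|w-w^\ast\|$ small. Since $u_i^T(u_i^\ast-u_i)=-\frac12\|u_i^\ast-u_i\|^2$, we can write $w^\ast-w=\xi+O(\delta^2)$ with $\xi$ tangent at $w$. Since $F(w^\ast)=0$, Taylor's formula gives $J(w)\xi=-F(w)+O(\delta^2)$. Moreover, $\sigma\Pi F(w)=O(\delta^2)$, and $J(w)^{-1}$ is bounded near $w^\ast$. So (6) yields

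$$
\Delta w=w^\ast-w+O(\delta^2).
$$

If $\lambda_j^\ast>0$, then $\Delta\lambda_j/\lambda_j=O(\delta)$. Otherwise $\omega_j^\ast>0$, and the last block of (6) gives

$$
\frac{\Delta\lambda_j}{\lambda_j}=\frac{\sigma\mu}{\lambda_j\omega_j}-1-\frac{\Delta\omega_j}{\omega_j}\ \ge\ -1-O(\delta).
$$

Thus $\hat\alpha\ge1-O(\delta)$, and likewise $\hat\beta\ge1-O(\delta)$. All three step sizes are therefore $1-O(\delta)$. By (7),

$$
w^+=w+\Delta w+O(\delta^2)=w^\ast+O(\delta^2).
$$

The point $w^+$ is interior because $\tau<1$, so the estimate can be iterated.

*Part 2(a).* Take any $\eta$ satisfying (9), and take $h$ from Proposition 2. Put $t_k=h_0+\dots+h_{k-1}$. As long as the stated exception does not occur, induction shows that $w^k$ is interior and

$$
\|F(w^k)-f(t_k)\|_1\le\eta,
$$

up to and including the first $k$ with $t_k\ge t_*$. At that index $\|F(w^k)\|_1\le\epsilon/2+\eta<\epsilon$, so the stopping test is passed.

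*Part 2(b).* Take a start as in Proposition 4. For small $\eta$ the sets $\mathcal N_\eta$ are compact by Proposition 3, and they decrease to $\mathcal N_0$ as $\eta\downarrow0$. The closed set where $J$ is singular misses $\mathcal N_0$. It therefore misses some compact $\mathcal N_\eta$ with $\eta$ satisfying (9).

On this set, $\|w\|$ and $\|\Delta w\|$ are bounded by some $R$. Run the induction of part 2(a) with this $\eta$ and this $R$. Every iterate with $t_k\le t_*$ lies in $\mathcal N_\eta$, so the exception never occurs. ■

The parameters in part 1 have to vary. With $\tau$ fixed, every eigenvalue retains at least the fraction $1-\tau$ of its value at each step, which rules out order two.

If both problems are strictly feasible, the outputs in part 2 approach the optimal set as the tolerances tend to zero. Indeed, take $\rho=0$ and interior $\tilde x,\tilde z$ in the proof of Proposition 3. This bounds the outputs, and their limit points satisfy $F=0$ and $\lambda,\omega\ge0$.

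## 4 Why restrictions are needed

This section is not used in the proof of Theorem 1. Both examples have a single cone in $\mathbb R^3$, and subscripts now denote coordinates.

**EXAMPLE 1** Let $A=I$, $b=(1,0,0)$ and $c=0$. The optimum $x=b$, $y=z=0$ is strictly complementary and satisfies (5). It violates (11), so its Jacobian is singular.

**EXAMPLE 2** Minimize $x_2$ subject to $x_0=1$ and $x_1=\frac12$. Both problems are strictly feasible. The optimum

$$
x=\bigl(1,\tfrac12,-\tfrac{\sqrt3}2\bigr),\qquad z=\bigl(\tfrac2{\sqrt3},-\tfrac1{\sqrt3},1\bigr)
$$

satisfies all the hypotheses of part 1, including (11). Fix any $\sigma\in[0,1)$ and tolerances at most $\frac12$. We exhibit interior starts from which no step bound works.

Start with $p=1$, which the iteration preserves. Write $u=(\cos\theta,\sin\theta)$, $\Delta u=\Delta\theta\,(-\sin\theta,\cos\theta)$ and $d'=d+\Delta d$. Eliminating $\Delta q$ from the last two equations of (6) gives

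$$
d'=\kappa\,\Delta a+\nu,\qquad \kappa=\frac{q+ad}{1-a^2}>0,\qquad \nu=\frac{\sigma\mu a}{1-a^2}.
$$

Two of the dual equations only determine $\Delta y$. With $g=\kappa(\frac12-a\cos\theta)+\nu\cos\theta$, the equations for $x_1$ and $z_2$ become

$$
d'\cos\theta-\kappa a\sin\theta\,\Delta\theta=g,\qquad d'\sin\theta+d\cos\theta\,\Delta\theta=-1 .
$$

Their determinant is $D=d\cos^2\theta+\kappa a\sin^2\theta$, and they imply

$$
D\,d'=gd\cos\theta-\kappa a\sin\theta,\qquad D\,\Delta\theta=-\cos\theta-g\sin\theta. \tag{12}
$$

Let $\mathcal R$ be the set of interior points with

$$
p=1,\qquad 0<\theta<\pi/2,\qquad a<\tfrac12,\qquad d<0,\qquad D\ge0 .
$$

For instance, $a=\frac14$, $q=1$, $d=-\frac18$, $\theta=\pi/4$ gives a point of $\mathcal R$ with $D>0$.

On $\mathcal R$ we have $a>0$, hence $\nu\ge0$ and $g>0$. Both right sides in (12) are therefore negative. Three facts follow.

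* **No point of $\mathcal R$ passes the stopping test.** The dual test needs $z_2\ge\frac12$, whereas $\lambda^T\omega=2(q-ad)>2|d|\ge2z_2$.
* **Where $D=0$ in $\mathcal R$, system (6) has no solution.** This is immediate from (12).
* **A step can leave $\mathcal R$ only through a point of $\mathcal R$ with $D=0$.** Here we consider steps with $\alpha,\beta,\gamma\le1$ that stay interior, and let the three sizes grow proportionally from zero. Where $D>0$, the quantities $d'$, $\Delta a$ and $\Delta\theta$ are negative. So $a$ and $\theta$ decrease and $d$ stays negative. At $\theta=0$ we would have $D=d<0$, so $D$ vanishes first.

Now take any $h\in(0,1]$ and run the method from $\mathcal R$ with constant step $h$. The run breaks down, or never stops, or contains a step that can be shortened to land where (6) has no solution. In every case some run with step bound $h$ fails.

Starting with $a,d>0$ does not cure this. Near an interior point with $p=1$, $d=0$, $0<a<\frac12$ and $0<\theta<\pi/2$, we have $D>0$, the direction is bounded, and $\Delta d<-1$. So from nearby starts with small $d>0$, all sufficiently small steps lead into $\mathcal R$.

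Thus part 2(b) cannot be extended to all interior starts. The example does not exclude convergence under step rules designed to jump over the singular set, and we make no claim about such rules.
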